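\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\nU}[1]{\Vert #1\Vert_{L^\infty(U)}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Model Learning for Reaction-Diffusion Systems\\ with Exact Positivity and Balance Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

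\begin{abstract}
A reaction term learned from data should keep concentrations non-negative and respect the balance laws of the process it describes. Holler and Morina built quasipositivity into parameterized reaction terms and proved convergence of the resulting learning method. Their theorem needs a strict form of quasipositivity, which already fails for the reaction $A\to B$, and their construction does not conserve mass. We introduce a modification that enforces quasipositivity together with any finite family of linear conservation laws, dissipation inequalities and prescribed mass bounds, and that asymptotically does not increase Lipschitz constants. With it, we prove convergence to the regularization-minimizing consistent model without any strictness, and with strong instead of weak convergence of the states. For ReLU networks no hypothesis on the limit remains: the method converges whenever some consistent Lipschitz reaction term explains the data, and its minimal values diverge otherwise. We also remove the strictness from the original construction. Under stability, regularity and non-degeneracy conditions, we obtain H\"older rates for the true diffusion coefficients and for the true reaction term on the visited states.
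\end{abstract}

\noindent\textbf{\textit{MSC Codes:}} 35R30, 35K57, 65M32, 41A29, 93B30

\section{Introduction}
\label{sec:intro}
Data-driven modeling often keeps the known part of a partial differential equation and learns the rest from measurements. For a reaction-diffusion (RD) system
\begin{equation}
\label{rd}\tag{RD}
\partial_t u_n=d_n\Delta u_n+f_n(u)\quad\text{in }\Omega_T:=\left]0,T\right[\times\Omega,\qquad n=1,\dots,N,
\end{equation}
the learned parts are the diffusion coefficients $d_n$ and the reaction term $f:\R^N\to\R^N$. The latter is sought in a parameterized class $\{f_\theta\}$, for instance among neural networks. Even if $f$ is unknown, some of its properties usually are known. An absent species cannot be consumed, which is called \textit{quasipositivity}. Chemical reactions conserve the atoms of each element, and closed epidemic models conserve the population. A generic network has none of these properties.

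Holler and Morina \cite{HM} enforce quasipositivity by replacing each candidate $f$ with
\begin{equation}
\label{eq:old}
\tilde f_n(u)=f_n(u)-\chi(u_n)\min(f_n(u),0),
\end{equation}
where the cut-off $\chi$ decreases from $1$ to $0$ on a short interval to the right of the origin. Their main result \cite[Theorem 22]{HM} builds on \cite{MH}. It states that the learned models converge, in the limit of full and noiseless measurements, to the model $f^\dagger$ that minimizes a regularization functional among all models explaining the data.

Three restrictions limit this result. First, $f^\dagger$ has to be \textit{strictly quasipositive} on the domain $U$ of the regularization, that is,
\begin{equation}
\label{eq:strict}
f_n^\dagger(u)\geq-c\,|u_n|^\alpha\quad\text{for $u\in U$ with small $|u_n|$, with some }\alpha>1 .
\end{equation}
This excludes net consumption of first order, and with it the Lotka-Volterra, SIR and mass-action benchmarks of \cite{HM}, see \cite[Subsection 5.4]{HM}. Second, \eqref{eq:old} does not enforce conservation or dissipation of mass, and it can destroy these properties. The treatment of further conservation laws is left as future work in \cite[Section 6]{HM}. Third, the hypotheses concern the unknown minimizer $f^\dagger$ and not the reaction that produced the data. This minimizer can fail to be quasipositive even if the true reaction satisfies \eqref{eq:strict}, see Example~\ref{ex:limit}. It also has to satisfy an approximation capacity condition, which \cite{HM,MH} verify for targets of at least $W^{2,\infty}$-regularity, whereas $f^\dagger$ is in general only Lipschitz continuous.

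This work removes all three restrictions. The main obstacle is that the regularization contains the term $\nU{\nabla f}$. To identify the limit, one needs a modification that increases this term by $o(1)$, and a bound up to a constant factor is not enough. Neither \eqref{eq:old} with the cut-offs of \cite{HM} nor a plain projection has this property, see Example~\ref{ex:AB}. Our modification first shrinks the input, so that small concentrations are read as zero. It then projects the output onto a state-dependent polyhedron. The two steps are matched in such a way that, for candidates close to a consistent target, only slowly moving faces of the polyhedron can be active.\\

\noindent\textbf{Contributions.}
\begin{enumerate}[label=\arabic*),leftmargin=0.6cm]
\item \textit{Exact positivity and balance laws} (Lemma~\ref{lem:structure}, Corollary~\ref{cor:classical}). Every modified reaction term is globally Lipschitz continuous and quasipositive, and it satisfies a prescribed finite family of linear balance laws.
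\item \textit{Approximation without strictness} (Propositions~\ref{prop:approx} and \ref{prop:relu}). The modification preserves the approximation capacity for every Lipschitz target that satisfies the constraints. ReLU networks have this capacity for all Lipschitz targets, with any rate $\beta<1/N$.
\item \textit{Convergence of the learning problem} (Theorem~\ref{thm:main}, Corollary~\ref{cor:relu}). This is our main result. The learned models converge to the unique regularization-minimizing consistent solution, and the states converge strongly. For ReLU networks, the existence of one consistent model for the data is necessary and sufficient.
\item \textit{The original modification} (Corollary~\ref{cor:old}). For non-negative states, \eqref{eq:strict} can also be dropped for \eqref{eq:old}. This holds for ReLU networks with the cut-offs of \cite{HM}, and for general classes with logarithmic cut-offs.
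\item \textit{Convergence rates} (Theorem~\ref{thm:rates}). Under additional conditions on the measurements and the observed states, we bound the error with respect to the data-generating model.
\end{enumerate}
Compared with \cite{HM}, we restrict two design choices, namely the shape of $U$ and the matrix norm used for $\nabla f$. Centered balls, boxes around the origin, and the spectral and Frobenius norms are all allowed.\\

\noindent\textbf{Organization.} After reviewing the literature in Section~\ref{sec:related}, we construct the modified classes in Section~\ref{sec:classes} and analyze the learning problem in Section~\ref{sec:learning}. Section~\ref{sec:examples} contains examples and limitations. Appendix~\ref{app:proofs} supplies deferred proofs, and Appendix~\ref{app:lit} states the results that we take from the literature.

\section{Related work}
\label{sec:related}

\noindent\textbf{Identification of reaction terms.} The reconstruction of reaction terms from overposed data is a classical inverse problem, see \cite{KR}. The all-at-once learning formulation used here goes back to \cite{AHN}. The regularization functional, the approximation capacity condition and the compactness argument for convergence are due to \cite{MH}, and the proof of Theorem~\ref{thm:main} follows that scheme. Symbolic recovery is studied in \cite{MSH}. The closest work to ours is \cite{HM}, from which we take the setting and the idea of modifying a user-defined class.\\

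\noindent\textbf{Hard constraints in learned models.} Quadratic programs were used as network layers in \cite{AK}. Universal approximation under input-dependent affine constraints is proved in \cite{MA,ZLJY}, and constrained parameterizations in function spaces are developed in \cite{HN}. Obtaining invariance of a set by projecting a vector field onto state-dependent half-spaces is the principle of control barrier functions \cite{Ames}. For kinetic surrogate models, atom balance is built into the architecture in \cite{SW} and combined with positivity through a projection in \cite{KV}. Positivity of neural ODEs is obtained through the time discretization in \cite{ZES}. Projection as such is therefore not new. What we add is its combination with a shrinkage of the input and the resulting asymptotically sharp gradient bound, which to our knowledge is not available for these constructions.\\

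\noindent\textbf{Approximation with control of the Lipschitz constant.} Eckstein \cite{Eck} proved that shallow networks with a given Lipschitz bound are dense among the functions with that bound, by smoothing the target and approximating it together with its gradient. Related results are \cite{HK}, with optimal rates for the $\ell^1$-metric, and \cite{MFS}, for vector-valued maps. Proposition~\ref{prop:relu} is a quantitative form of Eckstein's argument, with the parameter bound needed here. Its rate comes from the theorems of Siegel \cite{Sie} and of Mao, Siegel and Xu \cite{MSX}.

\section{Classes with exact positivity and balance laws}
\label{sec:classes}
We write $\Vert\cdot\Vert$ for the Euclidean norm and $|u|=(|u_n|)_{n=1}^N$. Inequalities between vectors are meant componentwise. Throughout, we fix $J\in\mathbb{N}_0$ and
\[
B\in\R^{J\times N},\qquad k\in[0,\infty[^J,\qquad G\in[0,\infty[^{J\times N}.
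\]
\begin{definition}[Consistency]
A function $f:X\to\R^N$ is consistent on $X\subseteq\R^N$ if
\begin{align}
f_n(u)&\geq0&&\text{for all $1\leq n\leq N$ and $u\in X$ with $u_n=0$},\label{Q}\tag{$\mathcal{Q}$}\\
Bf(u)&\leq k+G|u|&&\text{for all }u\in X.\label{B}\tag{$\mathcal{B}$}
\end{align}
\end{definition}
A row $\omega$ of $B$ with vanishing right-hand side expresses dissipation of $\omega\cdot u$, and a pair of such rows $\pm\omega$ expresses conservation. Mass control $\omega\cdot f(u)\leq K_0+K_1\sum_nu_n$ with prescribed $K_0,K_1\geq0$ is a further special case, see \cite{Pierre} for its role in the existence theory. The rows may be linearly dependent and have entries of either sign. For $J=0$ only quasipositivity remains.

Including negative states in the definition is no restriction. If $f$ is consistent on $[0,\infty[^N$, then $u\mapsto f(\max(u,0))$ is consistent on $\R^N$, because $G\geq0$.

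\begin{definition}[Modification]
\label{def:mod}
Let $\epsilon>0$ and $0<\eta\leq1$. For $u\in\R^N$ put
\[
S(u)_n=\sgn(u_n)\max(|u_n|-\epsilon,0),\qquad R(u)_n=\min(|u_n|,\epsilon),
\]
so that $|u|=|S(u)|+R(u)$, and let
\[
C(u)=\left\{v\in\R^N:\ -v\leq\eta^{-1}|S(u)|+\eta R(u),\quad Bv\leq k+G\big(|S(u)|+\eta R(u)\big)\right\}.
\]
With $\proj$ the Euclidean projection, the modification of $f$ is
\begin{equation}
\label{eq:mod}
\bar f(u)=\proj_{C(u)}f(S(u)).
\end{equation}
\end{definition}
The polyhedron $C(u)$ contains $0$, so $\bar f$ is well defined. We write $C(u)=\{v:Av\leq b(u)\}$ with
\begin{gather*}
b(u)=b^0+\Gamma'|S(u)|+\eta\,\Gamma R(u)\geq0,\\
A=\begin{pmatrix}-\Id\\ B\end{pmatrix},\quad
b^0=\begin{pmatrix}0\\ k\end{pmatrix},\quad
\Gamma=\begin{pmatrix}\Id\\ G\end{pmatrix},\quad
\Gamma'=\begin{pmatrix}\eta^{-1}\Id\\ G\end{pmatrix}.
\end{gather*}
Evaluating \eqref{eq:mod} is a quadratic program in $N$ variables. For $J=0$ its solution is $\bar f_n(u)=\max(f_n(S(u)),-b_n(u))$. If the only balance law is conservation of $\sum_nu_n$, then $\bar f_n(u)=\max(f_n(S(u))-\xi,-b_n(u))$, with a scalar $\xi$ that makes the components sum to zero.

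We use the well-known piecewise affine structure of such programs, cf.\ \cite{BMDP}. Let $a_j$ denote the rows of $A$. Let $\mathcal{I}$ be the family of index sets $I$ for which the rows of the submatrix $A_I$ are linearly independent. For $I\in\mathcal{I}$ put
\[
A_I^+=A_I^\top(A_IA_I^\top)^{-1},\qquad P_I=\Id-A_I^+A_I ,
\]
so that $P_I$ is the orthogonal projection onto $\ker A_I$. We include $I=\emptyset$, in which case all terms involving $A_I$ are dropped.
\begin{lemma}
\label{lem:proj}
The map $\Pi(v,b)=\proj_{\{w:\,Aw\leq b\}}v$ is Lipschitz continuous on $\R^N\times[0,\infty[^{N+J}$. For each $(v,b)$ in this set there is $I\in\mathcal{I}$ with $\Pi(v,b)=P_Iv+A_I^+b_I$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:proj}.
\end{proof}

\begin{lemma}
\label{lem:structure}
If $f:\R^N\to\R^N$ is Lipschitz continuous, then $\bar f$ is Lipschitz continuous and consistent on $\R^N$.
\end{lemma}
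\begin{proof}
The map $\bar f=\Pi(f\circ S,b)$ is a composition of Lipschitz maps. If $u_n=0$, then $b_n(u)=0$, and $\bar f(u)\in C(u)$ gives \eqref{Q}. Since $G\geq0$ and $|S(u)|+\eta R(u)\leq|u|$, it also gives \eqref{B}.
\end{proof}

We turn to approximation properties. For a matrix norm $\Vert\cdot\Vert_*$ we denote by $\nU{\nabla f}$ the essential supremum of $\Vert\nabla f(u)\Vert_*$ over $U$, where $\nabla f$ is the Jacobian.
\begin{assumption}[Domain and norm]
\label{ass:U}
The set $U\subset\R^N$ is non-empty, open, bounded and convex. For all diagonal matrices $E$ with entries in $[0,1]$, all orthogonal projections $P$ and all $X\in\R^{N\times N}$,
\[
EU\subseteq U\qquad\text{and}\qquad\Vert PXE\Vert_*\leq\Vert X\Vert_* .
\]
If $J=0$, the inequality is required for diagonal $P$ only.
\end{assumption}
This assumption is in force from now on. It holds for open balls centered at $0$ and open boxes containing $0$, with the spectral or the Frobenius norm. If $J=0$, all entrywise and all induced $\ell^p$-norms are allowed as well.

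Since $U$ is convex, $W^{1,\infty}(U)$ consists of the Lipschitz functions on $U$. If $(g^i)_i$ is bounded in $W^{1,\infty}(U)^N$ and converges uniformly to $g$, then the gradients converge weakly-$*$, and hence
\begin{equation}
\label{eq:lsc}
\nU{\nabla g}\leq\liminf_{i\to\infty}\nU{\nabla g^i}.
\end{equation}
Fix a probability density $\varphi\in\mathcal{C}_c^\infty(U)$ and define, for $0<h<1$,
\begin{equation}
\label{eq:smooth}
g_h(u)=\int_Ug\big((1-h)u+hz\big)\varphi(z)\dx z .
\end{equation}
\begin{lemma}
\label{lem:shrink}
Let $g:U\to\R^N$ be Lipschitz continuous with constant $\Lambda$. Then $g_h$ is smooth on $U$, $\nU{g-g_h}\leq\Lambda h\operatorname{diam}U$, and
\[
\nU{\nabla g_h}\leq\nU{\nabla g},\qquad\nU{\nabla(g\circ S)}\leq\nU{\nabla g}.
\]
\end{lemma}
\begin{proof}
By convexity, \eqref{eq:smooth} only involves values of $g$ in $U$. It is a mollification composed with a dilation, hence smooth. The uniform estimate is immediate, and differentiation under the integral gives the first gradient bound, at every point of $U$. By Assumption~\ref{ass:U} we have $S(U)\subseteq U$. Almost everywhere, $\nabla S$ is diagonal with entries in $\{0,1\}$. The chain rule for the smooth function $g_h$ thus yields $\nU{\nabla(g_h\circ S)}\leq\nU{\nabla g}$. Now let $h\to0$ and use \eqref{eq:lsc}.
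\end{proof}

The following estimate is the key to all later results.
\begin{proposition}
\label{prop:approx}
There are $c_0,c_1>0$, depending only on $N$, $B$, $G$ and $\Vert\cdot\Vert_*$, with the following property. Let $f$ be consistent on $U$ and Lipschitz continuous on $U$ with constant $\Lambda$. Let $g\in W^{1,\infty}(U)^N$ and $e=\nU{f-g}$. If $\eta\Lambda\leq1$ and $e\leq c_0\eta\epsilon$, then
\[
\nU{f-\bar g}\leq e+\sqrt N\Lambda\epsilon\qquad\text{and}\qquad\nU{\nabla\bar g}\leq\nU{\nabla g}+c_1\eta .
\]
\end{proposition}
\begin{proof}
\textit{Step 1: Uniform estimate.} Let $z\in U$, and let $z'\in U$ arise from $z$ by setting the $n$-th coordinate to zero. By \eqref{Q},
\[
f_n(z)\geq f_n(z')-\Lambda|z_n|\geq-\eta^{-1}|z_n|.
\]
Together with \eqref{B}, this means $Af(z)\leq b^0+\Gamma'|z|$. Taking $z=S(u)$, we obtain
\begin{equation}
\label{eq:slack}
Af(S(u))\leq b(u)-\eta\,\Gamma R(u)\qquad\text{for }u\in U.
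\end{equation}
In particular $f(S(u))\in C(u)$. Since the projection onto $C(u)$ is non-expansive,
\begin{equation}
\label{eq:close}
\Vert\bar g(u)-f(S(u))\Vert\leq\Vert g(S(u))-f(S(u))\Vert\leq e .
\end{equation}
The first assertion follows from $\Vert u-S(u)\Vert\leq\sqrt N\epsilon$.

\textit{Step 2: Active constraints vary slowly.} Choose $c_0>0$ such that $c_0\Vert a_j\Vert<\Gamma_{jn}$ for all $(j,n)$ with $\Gamma_{jn}>0$. Suppose that row $j$ is active at $u\in U$, that is, $a_j\cdot\bar g(u)=b_j(u)$. By \eqref{eq:slack} and \eqref{eq:close},
\[
\eta\sum_{n=1}^N\Gamma_{jn}R(u)_n\leq a_j\cdot\big(\bar g(u)-f(S(u))\big)\leq c_0\Vert a_j\Vert\,\eta\epsilon .
\]
All summands on the left are non-negative. For every $n$ with $\Gamma_{jn}>0$ we infer $R(u)_n<\epsilon$, i.e., $|u_n|<\epsilon$. For these $n$, the function $S(\cdot)_n$ vanishes near $u$. As $\Gamma$ and $\Gamma'$ have the same zero entries,
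\[
b_j(z)=b_j^0+\eta\sum_{n=1}^N\Gamma_{jn}|z_n|\qquad\text{for all $z$ near $u$}.
\]
Hence, at every point $u\in U$ where $b$ is differentiable,
\begin{equation}
\label{eq:slow}
|\partial_nb_j(u)|\leq\eta\,\Gamma_{jn}\qquad\text{for all $n$ and all rows $j$ that are active at $u$}.
\end{equation}

\textit{Step 3: Gradient estimate.} By Lemma~\ref{lem:proj}, $\bar g$ is Lipschitz continuous on $U$, and $U$ is covered by the finitely many measurable sets
\[
U_I=\{u\in U:\ \bar g(u)=P_I\,g(S(u))+A_I^+b_I(u)\},\qquad I\in\mathcal{I}.
\]
Since $A_IP_I=0$ and $A_IA_I^+=\Id$, all rows in $I$ are active on $U_I$. Two Lipschitz functions have the same gradient almost everywhere on the set where they coincide. Therefore
\[
\nabla\bar g=P_I\nabla(g\circ S)+A_I^+\nabla b_I\qquad\text{a.e.\ on }U_I .
\]
Here $P_I$ is an orthogonal projection, and it is diagonal if $J=0$. By Assumption~\ref{ass:U} and Lemma~\ref{lem:shrink}, the first term has norm at most $\nU{\nabla g}$. By \eqref{eq:slow}, the second has norm at most $c_1\eta$, where $c_1$ is determined by $\Gamma$, the norm and the finitely many matrices $A_I^+$.
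\end{proof}

The hypothesis of consistency cannot be weakened, since uniform limits of consistent functions are consistent. Suitable approximations $g$ are provided by the ReLU networks of width $m$,
\begin{equation}
\label{eq:relu}
f_{\theta,n}(u)=\sum_{i=1}^mv_{ni}\max(w_{ni}\cdot u+t_{ni},0),\qquad\theta=(v_{ni},w_{ni},t_{ni})_{n,i}\in\R^{mN(N+2)} .
\end{equation}
\begin{proposition}
\label{prop:relu}
Let $0<\beta<1/N$ and $M>0$. There is $c>0$ such that for all $f$ with $\Vert f\Vert_{W^{1,\infty}(U)^N}\leq M$ and all $m\geq2$, some network \eqref{eq:relu} satisfies $\Vert\theta\Vert\leq cm$ and
\[
\nU{f-f_\theta}\leq cm^{-\beta},\qquad\nU{\nabla f_\theta}\leq\nU{\nabla f}+cm^{-(1/N-\beta)(N+1)/2}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:relu}.
\end{proof}
No exponent $\beta>1/N$ is possible for \eqref{eq:relu}, even without the gradient bound, see \cite[Section 1]{MSX}. The proposition extends to ReLU networks of width $m$ and any fixed depth. Indeed, non-negative activations pass unchanged through identity layers, which add $O(\sqrt m)$ to $\Vert\theta\Vert$.

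We close the section with the consequences of Lemma~\ref{lem:structure} for the induced RD system.
\begin{corollary}[Classical solutions]
\label{cor:classical}
Let $\Omega\subset\R^d$ be a bounded smooth domain, let $d_n>0$ for all $n$, let $0\leq u_0\in L^\infty(\Omega)^N$, and let $f:\R^N\to\R^N$ be Lipschitz continuous. Then \eqref{rd} with reaction term $\bar f$, initial value $u_0$ and homogeneous Neumann conditions has a unique global classical solution. This solution is non-negative, and for $t>0$ it satisfies
\[
\frac{\mathrm{d}}{\mathrm{d}t}\,B\int_\Omega u\dx x\leq|\Omega|\,k+G\int_\Omega u\dx x .
\]
In particular, all prescribed conservation laws hold exactly.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:structure}, $\bar f$ is quasipositive and Lipschitz continuous. It thus grows at most linearly, and Theorem~\ref{thm:fmt} applies. Integrating \eqref{rd} over $\Omega$ and using \eqref{B} gives the inequality.
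\end{proof}

\section{Model learning with exact positivity and balance laws}
\label{sec:learning}
We now insert the modification \eqref{eq:mod} into the learning problem of \cite{HM}.

\subsection{Well-posedness of the learning problem}
\label{subsec:well}
We observe $L$ trajectories, indexed by $l$. The unknowns are the diffusion coefficients $D\in[0,\infty[^{N\times L}$, the states $u\in\mathcal{V}^{N\times L}$, the initial values $u_0\in H^{N\times L}$ and one common reaction term.
\begin{assumption}[Space setup]
\label{ass:space}
The domain $\Omega\subset\R^d$ is bounded and smooth, and $H=W^{\hat m,\hat p}(\Omega)$ with $\hat m\geq2$ and $\hat m\hat p>d$. For exponents $1<\hat q\leq\hat p<\infty$, $1<q\leq p<\infty$ and $1<r<\infty$, we set
\[
\mathcal{V}=W^{1,p}(0,T;H),\qquad\mathcal{W}=L^q(0,T;L^{\hat q}(\Omega)).
\]
The spaces $\mathcal{V}^{N\times L}$ and $H^{N\times L}$ carry their usual uniformly convex norms, and $\mathcal{Y}$ is a Banach space.
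\end{assumption}
The operators $\partial_t,\Delta:\mathcal{V}\to\mathcal{W}$ and the initial trace $\mathcal{V}\to H$ are linear and bounded. Moreover, $\mathcal{V}$ embeds into $\mathcal{C}^{0,1-1/p}([0,T];H)$, and $H$ embeds into a H\"older space. Hence $\mathcal{V}\hookrightarrow\mathcal{C}^{0,\sigma_0}(\overline{\Omega_T})$ for some $\sigma_0>0$, and weakly convergent sequences in $\mathcal{V}$ converge uniformly. Uniform convexity will only be used to pass from weak to strong convergence.

\begin{assumption}[Measurements]
\label{ass:meas}
The operators $K^m,K^\dagger:\mathcal{V}^N\to\mathcal{Y}$ are sequentially weak-weak continuous, $K^\dagger$ is injective, and $K^mv^m-K^\dagger v^m\to0$ for every weakly convergent sequence $(v^m)_m$. The data satisfy
\[
y^l=K^\dagger u^{\dagger,l},\qquad\Vert y^{m,l}-K^mu^{\dagger,l}\Vert_{\mathcal{Y}}\leq\delta(m)\to0
\]
for some $u^\dagger\in\mathcal{V}^{N\times L}$. The compact set $\Sigma=\bigcup_lu^{\dagger,l}(\overline{\Omega_T})$ of visited states lies in $U$.
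\end{assumption}

\begin{assumption}[Parameterized reaction terms]
\label{ass:param}
Each $\Theta^m$ is a non-empty closed subset of a Euclidean space. The map $\Theta^m\times\R^N\ni(\theta,u)\mapsto f_\theta(u)\in\R^N$ is continuous, and each $f_\theta$ is Lipschitz continuous.
\end{assumption}
Classes that are only locally Lipschitz continuous, such as ReQU networks, are included by passing to $f_\theta\circ\proj_{\overline U}$, which changes nothing on $U$.

For $\theta\in\Theta^m$ we denote by $\bar f_\theta$ the modification \eqref{eq:mod} with parameters $\epsilon_m>0$ and $0<\eta_m\leq1$. With the regularization functional
\[
\mathcal{R}(D,u,u_0,f)=\Vert D\Vert^2+\Vert u\Vert_{\mathcal{V}}^p+\Vert u_0\Vert_H^2+\Vert f\Vert_{L^2(U)}^2+\nU{\nabla f}
\]
and weights $\lambda^m,\mu^m,\nu^m>0$, the learning problem at level $m$ is
\begin{equation}
\label{Pm}\tag{$\mathcal{P}^m$}
\begin{aligned}
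\min_{D,\,u,\,u_0,\,\theta\in\Theta^m}\ &\mathcal{R}(D,u,u_0,\bar f_\theta)+\nu^m\Vert\theta\Vert+\mu^m\sum_{l=1}^L\Vert K^mu^l-y^{m,l}\Vert_{\mathcal{Y}}^r\\
&+\lambda^m\sum_{l=1}^L\Big(\Vert\partial_tu^l-D^l\Delta u^l-\bar f_\theta(u^l)\Vert_{\mathcal{W}}^q+\Vert u^l(0)-u_0^l\Vert_H^2\Big).
\end{aligned}
\end{equation}
The limit problem is
\begin{equation}
\label{Pd}\tag{$\mathcal{P}^\dagger$}
\begin{aligned}
&\min_{D,\,u,\,u_0,\,f\in W^{1,\infty}(U)^N}\mathcal{R}(D,u,u_0,f)\quad\text{s.t.\ $f$ is consistent on $U$ and, for all $l$,}\\
&\qquad K^\dagger u^l=y^l,\qquad u^l(0)=u_0^l,\qquad\partial_tu^l=D^l\Delta u^l+f(u^l).
\end{aligned}
\end{equation}
We denote the optimal values by $\mathcal{J}^m$ and $\mathcal{J}^\dagger$. Problem \eqref{Pd} differs from the limit problem of \cite{HM} by the constraint of consistency. If the minimizer of \cite{HM} is consistent, both problems have the same solution. If it is not, then no sequence of consistent models can converge to it.

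\begin{assumption}[Consistent model for the data]
\label{ass:adm}
There are $\hat D\in[0,\infty[^{N\times L}$ and $\hat f\in W^{1,\infty}(U)^N$, consistent on $U$, with $\partial_tu^{\dagger,l}=\hat D^l\Delta u^{\dagger,l}+\hat f(u^{\dagger,l})$ for all $l$.
\end{assumption}

\begin{theorem}
\label{thm:well}
Under Assumptions~\ref{ass:space}--\ref{ass:param}, problem \eqref{Pm} has a solution for every $m$. If Assumption~\ref{ass:adm} holds as well, then \eqref{Pd} has a unique solution $(D^\dagger,u^\dagger,u_0^\dagger,f^\dagger)$.
\end{theorem}
\begin{proof}
We first record a compactness property. Suppose that $\mathcal{R}(D^i,u^i,u_0^i,f^i)$ is bounded. The $f^i$ are equi-Lipschitz on $U$ and bounded in $L^2(U)^N$, hence uniformly bounded. By reflexivity and the Arzel\`a-Ascoli theorem, a subsequence satisfies
\begin{equation}
\label{eq:conv}
D^i\to D,\qquad u^i\rightharpoonup u,\qquad u_0^i\rightharpoonup u_0,\qquad f^i\to f\ \text{ in }\mathcal{C}(\overline U)^N .
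\end{equation}
By \eqref{eq:lsc} and weak lower semicontinuity of norms, each of the five terms of $\mathcal{R}$ is lower semicontinuous along this subsequence.

Take a minimizing sequence of \eqref{Pm}. As $\nu^m>0$, we may assume $\theta^i\to\theta\in\Theta^m$ in addition to \eqref{eq:conv}. By Assumption~\ref{ass:param} and Lemma~\ref{lem:proj}, $\bar f_{\theta^i}\to\bar f_\theta$ locally uniformly on $\R^N$. Since $u^i\to u$ uniformly, also $\bar f_{\theta^i}(u^{i,l})\to\bar f_\theta(u^l)$ uniformly. All residuals in \eqref{Pm} therefore converge weakly to the residuals of the limit, and the limit is a minimizer.

In \eqref{Pd}, injectivity of $K^\dagger$ forces $u=u^\dagger$ and $u_0=u^\dagger(0)$. The feasible pairs $(D,f)$ form a non-empty convex set that is stable under \eqref{eq:conv}. On this set $\mathcal{R}$ is strictly convex. This gives existence and uniqueness.
\end{proof}

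\subsection{Convergence to the consistent limit}
\label{subsec:conv}
For general classes we use the condition of \cite[Assumption 20]{HM}, with an arbitrary zero sequence in place of $cm^{-\beta}$. It concerns the unmodified class only.
\begin{assumption}[Approximation capacity]
\label{ass:cap}
There are a positive zero sequence $(e_m)_m$, numbers $\psi(m)$ and parameters $\hat\theta^m\in\Theta^m$ such that $\Vert\hat\theta^m\Vert\leq\psi(m)$ and $\nU{f^\dagger-f_{\hat\theta^m}}\leq e_m$ for large $m$, and
\[
\limsup_{m\to\infty}\nU{\nabla f_{\hat\theta^m}}\leq\nU{\nabla f^\dagger}.
\]
\end{assumption}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:U} and \ref{ass:space}--\ref{ass:param} hold, let $\lambda^m,\mu^m\to\infty$, and let $(D^m,u^m,u_0^m,\theta^m)$ solve \eqref{Pm}. Then each $\bar f_{\theta^m}$ is Lipschitz continuous and consistent on $\R^N$, and the following holds.
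\begin{enumerate}[label=\roman*)]
\item Suppose that Assumptions~\ref{ass:adm} and \ref{ass:cap} are satisfied and that
\begin{equation}
\label{eq:choice}
\eta_m\to0,\quad\frac{e_m}{\eta_m\epsilon_m}\to0,\quad\lambda^m\epsilon_m^q\to0,\quad\mu^m\delta(m)^r\to0,\quad\nu^m\psi(m)\to0 .
\end{equation}
Then $\mathcal{J}^m\to\mathcal{J}^\dagger$ and
\begin{gather*}
D^m\to D^\dagger,\qquad u^m\to u^\dagger\ \text{ in }\mathcal{V}^{N\times L},\qquad u_0^m\to u_0^\dagger\ \text{ in }H^{N\times L},\\
\bar f_{\theta^m}\to f^\dagger\ \text{ in }\mathcal{C}(\overline U)^N,\qquad\nU{\nabla\bar f_{\theta^m}}\to\nU{\nabla f^\dagger}.
\end{gather*}
\item If Assumption~\ref{ass:adm} fails, then $\mathcal{J}^m\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first claim is Lemma~\ref{lem:structure}. We abbreviate $f^m=\bar f_{\theta^m}$.

\textit{Step 1: Limit points are feasible.} Consider a subsequence along which $\mathcal{J}^m$ is bounded. A further subsequence of $(D^m,u^m,u_0^m,f^m)$ converges to some $(D,u,u_0,f)$ in the sense of \eqref{eq:conv}. As a uniform limit of consistent functions, $f$ is consistent on $U$. Since $\lambda^m,\mu^m\to\infty$, all residuals in \eqref{Pm} tend to zero. Write
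\begin{align*}
K^\dagger u^{m,l}-y^l={}&(K^\dagger u^{m,l}-K^mu^{m,l})+(K^mu^{m,l}-y^{m,l})\\
&+(y^{m,l}-K^mu^{\dagger,l})+(K^mu^{\dagger,l}-K^\dagger u^{\dagger,l}).
\end{align*}
The second bracket is a residual. The other three tend to zero by Assumption~\ref{ass:meas}, where for the first one we complete the subsequence to a full sequence by inserting its weak limit. Thus $K^\dagger u^l=y^l$, and $u=u^\dagger$ by injectivity.

Since $u^m\to u^\dagger$ uniformly and $\Sigma$ is a compact subset of the open set $U$, the states $u^{m,l}$ take values in $U$ for large $m$. Hence $f^m(u^{m,l})\to f(u^{\dagger,l})$ uniformly. Passing to the weak limit in the remaining residuals gives
\[
\partial_tu^{\dagger,l}=D^l\Delta u^{\dagger,l}+f(u^{\dagger,l}),\qquad u^{\dagger,l}(0)=u_0^l .
\]
The limit is therefore feasible for \eqref{Pd}. In particular, Assumption~\ref{ass:adm} holds as soon as $(\mathcal{J}^m)_m$ has a bounded subsequence. This proves ii).

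\textit{Step 2: Upper bound.} Assume the hypotheses of i), and let $\Lambda$ be the Lipschitz constant of $f^\dagger$. By \eqref{eq:choice}, we have $\eta_m\Lambda\leq1$ and $e_m\leq c_0\eta_m\epsilon_m$ for large $m$. As $f^\dagger$ is consistent, Proposition~\ref{prop:approx} and Assumption~\ref{ass:cap} yield
\begin{equation}
\label{eq:recovery}
\nU{f^\dagger-\bar f_{\hat\theta^m}}\leq c\epsilon_m,\qquad\limsup_{m\to\infty}\nU{\nabla\bar f_{\hat\theta^m}}\leq\nU{\nabla f^\dagger}.
\end{equation}
Insert $(D^\dagger,u^\dagger,u_0^\dagger,\hat\theta^m)$ into \eqref{Pm}. The residual of the differential equation is $(f^\dagger-\bar f_{\hat\theta^m})(u^{\dagger,l})$, and that of the initial condition vanishes. Hence
\[
\mathcal{J}^m\leq\mathcal{R}(D^\dagger,u^\dagger,u_0^\dagger,\bar f_{\hat\theta^m})+\nu^m\psi(m)+L\mu^m\delta(m)^r+c\lambda^m\epsilon_m^q ,
\]
and $\limsup_m\mathcal{J}^m\leq\mathcal{J}^\dagger$ follows from \eqref{eq:choice} and \eqref{eq:recovery}.

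\textit{Step 3: Conclusion.} By Steps 1 and 2, every subsequence has a further subsequence that converges as in \eqref{eq:conv} to a feasible point $(D,u,u_0,f)$. Along it,
\[
\mathcal{J}^\dagger\leq\mathcal{R}(D,u,u_0,f)\leq\liminf_m\mathcal{R}(D^m,u^m,u_0^m,f^m)\leq\limsup_m\mathcal{J}^m\leq\mathcal{J}^\dagger .
\]
By uniqueness, the limit is $(D^\dagger,u^\dagger,u_0^\dagger,f^\dagger)$. So the whole sequence converges as in \eqref{eq:conv}, and both $\mathcal{J}^m$ and $\mathcal{R}(D^m,u^m,u_0^m,f^m)$ tend to $\mathcal{J}^\dagger$. The five terms of $\mathcal{R}$ are lower semicontinuous, and their sum converges to its value at the limit. Consequently each term converges to its value at the limit. This gives convergence of $\nU{\nabla f^m}$, $\Vert u^m\Vert_{\mathcal{V}}$ and $\Vert u_0^m\Vert_H$. In a uniformly convex space, weak convergence and convergence of the norms imply strong convergence.
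\end{proof}

\begin{remark}[Comparison with \cite{HM}]
Let the hypotheses of \cite[Theorem 22]{HM} hold, with $U$ and $\Vert\cdot\Vert_*$ as in Assumption~\ref{ass:U}, and take $J=0$. Then \eqref{eq:strict} implies \eqref{Q}, so the two limit problems have the same solution. The continuity hypothesis of \cite{HM}, applied to constant states, gives that of Assumption~\ref{ass:param}.

Every choice of weights allowed there is allowed here. Indeed, these choices satisfy $\vartheta_m:=(\lambda^m)^{1/q}e_m\to0$ with $e_m=cm^{-\beta}$. The first three conditions of \eqref{eq:choice} then hold for $\eta_m=\min(1,\vartheta_m^{1/3})$ and $\epsilon_m=e_m\vartheta_m^{-2/3}$.
\end{remark}

For ReLU networks, no assumption on $f^\dagger$ is left, and the parameters can be chosen without any knowledge of it.
\begin{corollary}[ReLU networks]
\label{cor:relu}
Let Assumptions~\ref{ass:U}, \ref{ass:space} and \ref{ass:meas} hold, and let $f_\theta$ be given by \eqref{eq:relu}. Fix $0<\gamma<1/N$, put $\epsilon_m=m^{-\gamma}$ and $\eta_m=1/\log(m+2)$, and let
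\[
\lambda^m,\mu^m\to\infty,\qquad\lambda^mm^{-\gamma q}\to0,\qquad\mu^m\delta(m)^r\to0,\qquad m\nu^m\to0 .
\]
If Assumption~\ref{ass:adm} holds, then so do all conclusions of Theorem~\ref{thm:main}\,i). Otherwise $\mathcal{J}^m\to\infty$.
\end{corollary}
\begin{proof}
Assumption~\ref{ass:param} is clear. Fix $\gamma<\beta<1/N$. If Assumption~\ref{ass:adm} holds, Proposition~\ref{prop:relu} gives Assumption~\ref{ass:cap} with $e_m=cm^{-\beta}$ and $\psi(m)=cm$, and \eqref{eq:choice} is satisfied. Now apply Theorem~\ref{thm:main}.
\end{proof}

In the absence of balance laws, the strictness \eqref{eq:strict} can also be removed for the modification \eqref{eq:old}. Let $\zeta$ be smooth and non-increasing, with $\zeta=1$ on $]{-\infty},0]$ and $\zeta=0$ on $[1,\infty[$. The cut-offs in case a) below include those of \cite[Theorem 22]{HM}. Case b) uses the classical device of a logarithmic cut-off.
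\begin{corollary}[The original modification]
\label{cor:old}
Let $J=0$, $u^\dagger\geq0$ and $0<\gamma<\beta$, and let Assumptions~\ref{ass:U} and \ref{ass:space}--\ref{ass:adm} hold. For $m\geq2$, replace $\bar f_\theta$ in \eqref{Pm} by $\tilde f_\theta$ from \eqref{eq:old} with cut-off $\chi^m$, in one of the following situations.
\begin{enumerate}[label=\alph*)]
\item The class is \eqref{eq:relu}, $\beta<1/N$, $\psi(m)=m$ and $\chi^m(x)=\zeta(m^\gamma x-1/2)$.
\item Assumption~\ref{ass:cap} holds with $e_m=cm^{-\beta}$, and
\[
\chi^m(x)=\zeta\Big(\frac{\log(m^\beta x)}{(\beta-\gamma)\log m}\Big)\ \text{ for }x>0,\qquad\chi^m(x)=1\ \text{ for }x\leq0 .
\]
\end{enumerate}
Suppose that $\lambda^m,\mu^m\to\infty$ and that $\lambda^mm^{-\gamma q}$, $\mu^m\delta(m)^r$ and $\nu^m\psi(m)$ tend to zero. Then minimizers exist, and the conclusions of Theorem~\ref{thm:main}\,i) hold with $\tilde f_{\theta^m}$ in place of $\bar f_{\theta^m}$.
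\end{corollary}
\begin{proof}
See Appendix~\ref{app:old}.
\end{proof}

\subsection{Rates for the data-generating model}
\label{subsec:rates}
In general, the data determine only the sum of diffusion and reaction. We now give conditions under which the two parts are recovered separately and with a rate.
\begin{assumption}[Stability and non-degeneracy]
\label{ass:rates}
There are $s,\sigma\in\left]0,1\right]$ and a non-negative zero sequence $(\kappa_m)_m$ such that, for each $l$, the following holds.
\begin{enumerate}[label=\roman*)]
\item For every $M>0$ there is $c>0$ such that, for all $m$ and all $v\in\mathcal{V}^N$ with $\Vert v\Vert_{\mathcal{V}}\leq M$,
\[
\Vert v-u^{\dagger,l}\Vert_{L^1(\Omega_T)}\leq c\big(\Vert K^mv-K^mu^{\dagger,l}\Vert_{\mathcal{Y}}^s+\kappa_m\big).
\]
\item Both $u^{\dagger,l}$ and $\Delta u^{\dagger,l}$ belong to $\mathcal{C}^{0,\sigma}(\overline{\Omega_T})^N$.
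\item For each $n$ there are $z,z'\in\overline{\Omega_T}$ with $u^{\dagger,l}(z)=u^{\dagger,l}(z')$ and $\Delta u_n^{\dagger,l}(z)\neq\Delta u_n^{\dagger,l}(z')$.
\end{enumerate}
\end{assumption}
For example, let $K^\dagger$ be the embedding into $L^2(\Omega_T)^N$, and let $K^m$ average over the cells of a partition with diameters at most $h_m\to0$. Then i) holds with $s=1$ and $\kappa_m=h_m^{\sigma_0}$. Condition iii) can be arranged in an experiment, because both points may lie at $t=0$.

\begin{theorem}
\label{thm:rates}
In the situation of Theorem~\ref{thm:main}\,i), let Assumption~\ref{ass:rates} hold, and let $(\hat D,\hat f)$ be as in Assumption~\ref{ass:adm}. Put $\tau_m=(\lambda^m)^{-1/q}+(\mu^m)^{-s/r}+\kappa_m$. Then there is $c>0$ such that, for large $m$,
\[
\Vert D^m-\hat D\Vert+\max_{u\in\Sigma}\Vert\bar f_{\theta^m}(u)-\hat f(u)\Vert\leq c\,\tau_m^{\sigma/(\sigma+d+3)} .
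\]
In particular, $D^\dagger=\hat D$, and $f^\dagger=\hat f$ on $\Sigma$.
\end{theorem}
\begin{proof}
We fix $l$, omit it from the notation, and write $f^m=\bar f_{\theta^m}$ and $w=u^m-u^\dagger$. Let $m$ be so large that $u^m$ takes values in $U$. Since $\mathcal{J}^m$ is bounded, so are $\Vert D^m\Vert$, $\Vert u^m\Vert_{\mathcal{V}}$ and $\Vert f^m\Vert_{W^{1,\infty}(U)}$. For the same reason, the residual $\varrho=\partial_tu^m-D^m\Delta u^m-f^m(u^m)$ satisfies $\Vert\varrho\Vert_{L^1(\Omega_T)}\leq c(\lambda^m)^{-1/q}$, and
\[
\Vert K^mu^m-K^mu^\dagger\Vert_{\mathcal{Y}}\leq c(\mu^m)^{-1/r}+\delta(m)\leq c(\mu^m)^{-1/r},
\]
where the last step uses \eqref{eq:choice}. Condition i) gives $\Vert w\Vert_{L^1(\Omega_T)}\leq c\tau_m$.

Subtracting the equations for $u^m$ and $u^\dagger$, we find
\[
Z:=(D^m-\hat D)\Delta u^\dagger+(f^m-\hat f)(u^\dagger)=\partial_tw-D^m\Delta w-\varrho-\big(f^m(u^m)-f^m(u^\dagger)\big).
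\]
Integration by parts yields
\[
\Big\Vert\int_{\Omega_T}Z\phi\dx z\Big\Vert\leq c\tau_m\Vert\phi\Vert_{\mathcal{C}^2}\qquad\text{for }\phi\in\mathcal{C}_c^\infty(\Omega_T).
\]
By ii), $Z$ is bounded in $\mathcal{C}^{0,\sigma}(\overline{\Omega_T})^N$ uniformly in $m$. Since $\Omega_T\subset\R^{d+1}$ is a bounded Lipschitz domain, there are $c',\rho_0>0$ such that $\Omega_T\cap B_\rho(z)$ contains a ball of radius $c'\rho$ for all $z\in\overline{\Omega_T}$ and $\rho\leq\rho_0$. Take a smooth probability density $\phi$ supported in this ball, with $\Vert\phi\Vert_{\mathcal{C}^2}\leq c\rho^{-d-3}$. Then
\[
\Vert Z(z)\Vert\leq c\big(\rho^\sigma+\tau_m\rho^{-d-3}\big).
\]
The choice $\rho=\tau_m^{1/(\sigma+d+3)}$ shows that $\Vert Z\Vert\leq c\tau_m^{\sigma/(\sigma+d+3)}$ on $\overline{\Omega_T}$.

At the two points from iii) the reaction terms cancel, so that
\[
Z_n(z)-Z_n(z')=(d_n^m-\hat d_n)\big(\Delta u_n^\dagger(z)-\Delta u_n^\dagger(z')\big).
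\]
This gives the bound for $D^m-\hat D$. The bound for $(f^m-\hat f)(u^\dagger)$ then follows from the definition of $Z$.
\end{proof}

\section{Examples}
\label{sec:examples}

\subsection{Benchmarks and counterexamples}
Table~\ref{tab:bench} lists the five benchmarks of \cite{HM} with balance laws that can be imposed on them. Each reaction term $f$ is a polynomial and is consistent on $[0,\infty[^N$. For non-negative observed states in $\mathcal{V}^N$, Assumption~\ref{ass:adm} therefore holds with $\hat f(u)=f(\max(u,0))$, and Corollary~\ref{cor:relu} applies. The same argument covers every mass-action reaction network together with all of its linear conservation laws.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
benchmark & $f(u)$ & balance laws on $[0,\infty[^N$\\
\midrule
Fisher-KPP & $u(1-u)$ & $f\leq u$\\
Lotka-Volterra$^*$ & $(u_1-u_1u_2,\ u_1u_2-u_2)$ & $f_1+f_2\leq u_1$\\
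Schnakenberg & $(0.1-u_1+u_1^2u_2,\ 0.9-u_1^2u_2)$ & $f_1+f_2\leq1$\\
SIR$^*$ & $(-2u_1u_2,\ 2u_1u_2-u_2/2,\ u_2/2)$ & $f_1+f_2+f_3=0$\\
mass-action$^*$ & $(u_1u_2-u_3/2)\,(-1,-1,1)$ & $f_1+f_3=f_2+f_3=0$\\
\bottomrule
\end{tabular}
\caption{The benchmarks of \cite{HM}. Starred reaction terms violate \eqref{eq:strict}.}
\label{tab:bench}
\end{table}

The next two examples explain why we changed the modification and the limit problem.
\begin{example}
\label{ex:AB}
The reaction $A\to B$ has $f(u)=(-u_1,u_1)$. Let $\chi$ pass from $1$ to $0$ on $[\epsilon/2,3\epsilon/2]$, as in \cite{HM}. For $u\geq0$, formula \eqref{eq:old} gives $\tilde f(u)=(-(1-\chi(u_1))u_1,\,u_1)$. Mass is thus created at the rate $\chi(u_1)u_1$. Moreover, $\tilde f_1$ drops by $3\epsilon/2$ on an interval of length $\epsilon$. Its Lipschitz constant is therefore at least $3/2$ for every $\epsilon$, while that of $f_1$ is $1$.

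A projection without shrinkage has the same defect. For $\eta<1$, the constraint $v_1\geq-u_1/\eta$ turns the approximation $-u_1-e$ of $f_1$ into $\max(-u_1-e,-u_1/\eta)$. This function has Lipschitz constant $1/\eta$, however small $e>0$ is.
\end{example}

\begin{example}
\label{ex:limit}
Let $N=L=T=1$, $J=0$, $\Vert\cdot\Vert_*=|\cdot|$, $U\supseteq\left]-1,4\right[$ and $u^\dagger(t,x)=2-t$. A reaction term explains these data if and only if $f=-1$ on $[1,2]$. In particular, the true reaction may be smooth and vanish near $0$, so that it satisfies \eqref{eq:strict} for every $\alpha$.

If $f=-1$ on $[1,2]$ and $f$ has Lipschitz constant $\Lambda\geq1/2$, then $|f|\geq\max(1-\Lambda\operatorname{dist}(\cdot,[1,2]),0)$. Hence
\[
\Vert f\Vert_{L^2(U)}^2+\nU{f'}\geq1+\frac{2}{3\Lambda}+\Lambda ,
\]
with equality for $f=-\max(1-\Lambda\operatorname{dist}(\cdot,[1,2]),0)$. Quasipositivity forces $\Lambda\geq1$ and thus a value of at least $80/30$, whereas $\Lambda=4/5$ gives $79/30$. The minimizer of the limit problem of \cite{HM} therefore has $f(0)<0$, and \cite[Theorem 22]{HM} does not apply. Corollaries~\ref{cor:relu} and \ref{cor:old} do.
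\end{example}

\subsection{Limitations}
\emph{Constraints.} We require $k\geq0$ and $G\geq0$. A mass bound with $K_1<0$ can therefore be imposed only in the weaker form with $K_1=0$. Nonlinear conditions, such as entropy dissipation, are not covered. Domains $U$ that violate Assumption~\ref{ass:U} are not covered either.

\smallskip
\noindent\emph{Rates.} Theorem~\ref{thm:rates} gives no rate outside $\Sigma$, where $f^\dagger$ is selected by the regularization. We do not claim that its exponent is optimal.

\smallskip
\noindent\emph{Computation.} As in \cite{HM}, the theory concerns global minimizers. We have not tested the new modification numerically.

\section{Conclusions}
Quasipositivity and linear balance laws can be imposed jointly and exactly on a class of reaction terms, without losing approximation capacity for any Lipschitz target that satisfies them. As a consequence, convergence of the learned models holds without strict quasipositivity and extends to mass-action kinetics with their conservation laws. For ReLU networks it holds precisely when the data admit a consistent Lipschitz model. Whether an entropy inequality can be enforced with the same control of the Lipschitz constant remains open.

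\appendix
\section{Proofs deferred from Sections~\ref{sec:classes} and \ref{sec:learning}}
\label{app:proofs}

\subsection{Projection onto a moving polyhedron}
\label{app:proj}
\begin{proof}[Proof of Lemma~\ref{lem:proj}]
A point $w$ equals $\Pi(v,b)$ if and only if $Aw\leq b$ and $v-w$ is a non-negative combination of rows $a_j$ with $a_j\cdot w=b_j$. By Carath\'eodory's theorem for cones, these rows can be taken linearly independent. So there are $I\in\mathcal{I}$ and $\xi\geq0$ with $v-w=A_I^\top\xi$ and $A_Iw=b_I$. Solving these equations gives
\[
\xi=(A_IA_I^\top)^{-1}(A_Iv-b_I),\qquad w=P_Iv+A_I^+b_I .
\]
Let $X_I$ be the closed polyhedron of all $(v,b)$ with
\[
b\geq0,\qquad(A_IA_I^\top)^{-1}(A_Iv-b_I)\geq0,\qquad A(P_Iv+A_I^+b_I)\leq b .
\]
We have shown that the sets $X_I$ cover the convex set $\R^N\times[0,\infty[^{N+J}$. By the characterization above, $\Pi(v,b)=P_Iv+A_I^+b_I$ on all of $X_I$. Every segment in the domain thus splits into finitely many closed segments, on each of which $\Pi$ agrees with one of finitely many linear maps. The largest norm of these maps is a Lipschitz constant of $\Pi$.
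\end{proof}

\subsection{Approximation capacity of ReLU networks}
\label{app:relu}
\begin{proof}[Proof of Proposition~\ref{prop:relu}]
After a dilation, which only affects constants, we may assume that $U$ lies in the unit ball. All constants below are independent of $f$ and $m$. Extend the components of $f$ to Lipschitz functions on $\R^N$ with the same Lipschitz constants, and multiply them by a fixed smooth cut-off that equals $1$ on the unit ball. Then $\Vert f\Vert_{W^{1,2}(\R^N)}\leq c$.

Let $h=m^{-\beta}/2$ and define $f_h$ on $\R^N$ by \eqref{eq:smooth}. Thus $f_h(u)=(f*\varphi_h)((1-h)u)$ with $\varphi_h(z)=h^{-N}\varphi(-z/h)$. Since the Fourier transform $\hat\varphi$ decays rapidly,
\[
(1+\Vert\xi\Vert)^{(N+1)/2}\,|\hat\varphi(-h\xi)|\leq ch^{-(N+1)/2}\qquad\text{for }\xi\in\R^N .
\]
By Plancherel's theorem and $1/2\leq1-h\leq1$, it follows that
\[
\Vert f_h\Vert_{W^{(N+3)/2,2}(\R^N)}\leq cm^{\beta(N+1)/2}.
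\]
By Theorem~\ref{thm:nets}\,i), each component of $f_h$ is represented on the unit ball by a signed measure of total variation at most $cm^{\beta(N+1)/2}$. Apply Theorem~\ref{thm:nets}\,ii), with $j=\lfloor m/2\rfloor$, to the normalized positive and negative parts of this measure. With $\rho_m=m^{-(1/N-\beta)(N+1)/2}\leq1$, we obtain a network \eqref{eq:relu} such that
\[
\nU{f_h-f_\theta}\leq c\rho_mm^{-1/N},\qquad\nU{\nabla f_h-\nabla f_\theta}\leq c\rho_m .
\]
Together with Lemma~\ref{lem:shrink}, this gives both error bounds. The parameters satisfy $\Vert w_{ni}\Vert\leq1$, $|t_{ni}|\leq1$ and $\sum_i|v_{ni}|\leq cm^{\beta(N+1)/2}$. As $\beta(N+1)/2<1$, we conclude that $\Vert\theta\Vert\leq cm$.
\end{proof}

\subsection{The original modification}
\label{app:old}
\begin{proof}[Proof of Corollary~\ref{cor:old}]
The functions $\tilde f_\theta$ satisfy \eqref{Q}, are locally Lipschitz continuous, and depend continuously on $(\theta,u)$. The proof of Theorem~\ref{thm:well} and Steps 1 and 3 of the proof of Theorem~\ref{thm:main} use no other property of the modification. It remains to establish \eqref{eq:recovery} with $\epsilon_m=m^{-\gamma}$ for the modifications $\tilde g^m$ of suitable elements $g^m$ of the class, with parameter norm $O(\psi(m))$.

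We first show that
\begin{equation}
\label{eq:neg}
f_n^\dagger\geq0\quad\text{on }U\cap\{u_n\leq0\}.
\end{equation}
Replace each $f_n^\dagger$ by $\max(f_n^\dagger,0)$ on $U\cap\{u_n<0\}$. By \eqref{Q}, the resulting function is continuous across $\{u_n=0\}$ and hence Lipschitz continuous. It is feasible for \eqref{Pd} because $u^\dagger\geq0$. Its $L^2$-norm is not larger than that of $f^\dagger$, and almost everywhere its Jacobian arises from $\nabla f^\dagger$ by setting some rows to zero. So it is a minimizer, and \eqref{eq:neg} follows from uniqueness.

For a Lipschitz function $g$ we have, almost everywhere,
\begin{equation}
\label{eq:oldgrad}
\nabla\tilde g(u)=E(u)\nabla g(u)-\diag\Big((\chi^m)'(u_n)\min(g_n(u),0)\Big)_{n=1}^N,
\end{equation}
where $E(u)$ is diagonal with entries in $[0,1]$. Such a matrix is a convex combination of diagonal projections. On $U$, the first term thus has norm at most $\nU{\nabla g}$.

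In case a), let $S$ be the shrinkage with $\epsilon=2m^{-\gamma}$, and let $g^m$ be the network of Proposition~\ref{prop:relu} for the target $f^\dagger\circ S$. By Lemma~\ref{lem:shrink}, these targets are bounded in $W^{1,\infty}(U)^N$ uniformly in $m$, and
\[
\nU{f^\dagger-g^m}\leq cm^{-\gamma},\qquad\nU{\nabla g^m}\leq\nU{\nabla f^\dagger}+o(1).
\]
If $u_n$ lies in the support of $\chi^m$, then $S(u)_n\leq0$, and \eqref{eq:neg} gives $|\min(g_n^m(u),0)|\leq cm^{-\beta}$. Therefore $\nU{\tilde g^m-g^m}\leq cm^{-\beta}$, and the last term in \eqref{eq:oldgrad} is $O(m^{\gamma-\beta})$.

In case b), let $g^m=f_{\hat\theta^m}$. By \eqref{eq:neg} and the Lipschitz continuity of $f^\dagger$,
\[
|\min(g_n^m(u),0)|\leq c\big(\max(u_n,0)+m^{-\beta}\big)\qquad\text{on }U.
\]
As $\chi^m$ vanishes on $[m^{-\gamma},\infty[$, we get $\nU{\tilde g^m-g^m}\leq cm^{-\gamma}$. The derivative $(\chi^m)'$ is supported in $[m^{-\beta},m^{-\gamma}]$, where $|(\chi^m)'(x)|\leq c/(x\log m)$. The last term in \eqref{eq:oldgrad} is therefore $O(1/\log m)$.

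In both cases \eqref{eq:recovery} follows.
\end{proof}

\section{Results used from the literature}
\label{app:lit}
\begin{theorem}[Special case of {\cite[Theorem 1.1 and Proposition 3.1]{FMT}}]
\label{thm:fmt}
Let $\Omega\subset\R^d$ be a bounded domain that has a smooth boundary and lies locally on one side of it. Let $d_n>0$ for all $n$ and $0\leq u_0\in L^\infty(\Omega)^N$. Let $f$ be locally Lipschitz continuous with $\Vert f(u)\Vert\leq K(1+\Vert u\Vert^2)$. Suppose that, on $[0,\infty[^N$, it satisfies \eqref{Q} and $\sum_nf_n(u)\leq K_0+K_1\sum_nu_n$ for some $K_0\geq0$ and $K_1\in\R$. Then \eqref{rd} with initial value $u_0$ and homogeneous Neumann conditions has a unique global classical solution, and this solution is non-negative.
\end{theorem}

Let $\mathbb{B}$ be the unit ball of $\R^N$. For a finite signed measure $\pi$ on $\mathbb{S}^{N-1}\times[-1,1]$ put
\[
F_\pi(u)=\int\max(w\cdot u+t,0)\dx\pi(w,t).
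\]
These functions form the variation space of shallow ReLU networks on $\mathbb{B}$, see \cite[Section 1]{Sie}.
\begin{theorem}[{\cite[Theorem 1]{MSX} and \cite[Theorem 2]{Sie}}]
\label{thm:nets}
There is $c=c(N)$ such that the following holds.
\begin{enumerate}[label=\roman*)]
\item Every $F\in W^{(N+3)/2,2}(\R^N)$ coincides on $\mathbb{B}$ with some $F_\pi$, where $\pi$ has total variation at most $c\Vert F\Vert_{W^{(N+3)/2,2}(\R^N)}$.
\item For every probability measure $\pi$ and every $j\in\mathbb{N}$, there is a probability measure $\pi'$ supported on at most $j$ points such that both
\[
\Vert F_\pi-F_{\pi'}\Vert_{L^\infty(\mathbb{B})}\leq cj^{-\frac{N+3}{2N}}\quad\text{and}\quad\Vert\nabla F_\pi-\nabla F_{\pi'}\Vert_{L^\infty(\mathbb{B})}\leq cj^{-\frac{N+1}{2N}} .
\]
\end{enumerate}
\end{theorem}

\begin{thebibliography}{99}
\small
\bibitem{AHN} C.~Aarset, M.~Holler and T.~T.~N.~Nguyen. Learning-informed parameter identification in nonlinear time-dependent PDEs. \emph{Appl. Math. Optim.} 88, 2023.
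\bibitem{Ames} A.~D.~Ames, X.~Xu, J.~W.~Grizzle and P.~Tabuada. Control barrier function based quadratic programs for safety critical systems. \emph{IEEE Trans. Automat. Control} 62, 2017.
\bibitem{AK} B.~Amos and J.~Z.~Kolter. OptNet: Differentiable optimization as a layer in neural networks. \emph{Proc. ICML}, 2017.
\bibitem{BMDP} A.~Bemporad, M.~Morari, V.~Dua and E.~N.~Pistikopoulos. The explicit linear quadratic regulator for constrained systems. \emph{Automatica} 38, 2002.
\bibitem{Eck} S.~Eckstein. Lipschitz neural networks are dense in the set of all Lipschitz functions. arXiv:2009.13881.
\bibitem{FMT} K.~Fellner, J.~Morgan and B.~Q.~Tang. Global classical solutions to quadratic systems with mass control in arbitrary dimensions. \emph{Ann. Inst. H. Poincar\'e C Anal. Non Lin\'eaire} 37, 2020. arXiv:1808.01315.
\bibitem{HN} M.~Hinterm\"uller and J.~Ning. Constrained neural parameterization for optimization in function spaces. arXiv:2606.00855.
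\bibitem{HM} M.~Holler and E.~Morina. Physically consistent model learning for reaction-diffusion systems. arXiv:2512.14240.
\bibitem{HK} R.~Hong and A.~Kratsios. Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity. arXiv:2409.12335.
\bibitem{KR} B.~Kaltenbacher and W.~Rundell. The inverse problem of reconstructing reaction-diffusion systems. \emph{Inverse Problems} 36, 2020.
\bibitem{KV} T.~Kircher and M.~Votsmeier. Machine learning surrogate models for mechanistic kinetics: Embedding atom balance and positivity. ChemRxiv preprint, 2025.
\bibitem{MSX} T.~Mao, J.~W.~Siegel and J.~Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.
\bibitem{MA} Y.~Min and N.~Azizan. HardNet: Hard-constrained neural networks with universal approximation guarantees. arXiv:2410.10807.
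\bibitem{MH} E.~Morina and M.~Holler. On uniqueness in structured model learning. arXiv:2410.22009.
\bibitem{MSH} E.~Morina, P.~Scholl and M.~Holler. Symbolic recovery of PDEs from measurement data. arXiv:2602.15603.
\bibitem{MFS} D.~Murari, T.~Furuya and C.-B.~Sch\"onlieb. Universal approximation by 1-Lipschitz networks: The vector-valued case. arXiv:2612.03560.
\bibitem{Pierre} M.~Pierre. Global existence in reaction-diffusion systems with control of mass: a survey. \emph{Milan J. Math.} 78, 2010.
\bibitem{Sie} J.~W.~Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.
\bibitem{SW} P.~O.~Sturm and A.~S.~Wexler. Conservation laws in a neural network architecture: enforcing the atom balance of a Julia-based photochemical model (v0.2.0). \emph{Geosci. Model Dev.} 15, 2022.
\bibitem{ZLJY} Y.~Zhao, J.~Lee, J.~Jeon and S.~Z.~Yong. CAffNet: Hard constraint-affine neural networks. arXiv:2605.24437.
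\bibitem{ZES} A.~Zinihi, M.~Ehrhardt and M.~R.~Sidi Ammi. Structure-preserving neural ODEs via nonstandard finite difference discretization. arXiv:2607.10858.
\end{thebibliography}

\end{document}
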